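# NP-hardness of Set-up Cost Error Bounds for Deterministic Truthful Unit Commitment with Economic Dispatch

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao, Fang, Lu and Xing gave a polynomial-time algorithm for single-period unit commitment whose absolute error is at most the largest set-up cost. This paper asks whether such a guarantee can be kept when the quadratic and set-up costs are private. We study deterministic truthful mechanisms that meet the demand exactly and dispatch the running generators at minimum cost, where a set-up cost arises only from positive output. The commitment rule and the payments are arbitrary. We prove that if such a mechanism is optimal whenever all set-up costs are zero, then it solves an NP-hard class of instances exactly. Hence, unless P=NP, no such polynomial-time mechanism has an error bounded by any multiple of the largest set-up cost. The same holds with non-bossiness in place of minimum-cost dispatch. If only the set-up costs are private, the original bound can be attained truthfully.

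**Keywords:** unit commitment problem, error bound, truthful mechanism, economic dispatch, NP-hardness

## 1 Introduction

The operator of an electricity pool schedules generators using costs that the generators themselves report. An error bound for a scheduling algorithm therefore describes the real cost of the schedule only if the reports are honest.

We consider the single-period unit commitment (SPUC) problem

$$\begin{aligned} \min \quad & \sum_i f_i(x_i) \\ \text{s.t.} \quad & \sum_i x_i = d, \quad 0\le x_i\le u_i, \end{aligned} \tag{1.1}$$

where

$$f_i(x_i)=\begin{cases}0, & \text{if } x_i=0,\\ \tfrac12\alpha_i x_i^2+b_ix_i+c_i, & \text{if } x_i>0.\end{cases} \tag{1.2}$$

The number $c_i$ is the set-up cost, and the other two terms form the variable cost. Write $c_{\max}=\max_i c_i$, and let $A_E$ be the cost of a computed solution minus the optimal cost. Gao, Fang, Lu and Xing [7] designed an $\mathcal O(n\log n)$ Lagrangian algorithm with

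$$A_E\le c_{\max}. \tag{1.3}$$

This bound does not involve the variable costs, and it vanishes on convex instances. We ask whether their result can be strengthened to an algorithm that, with suitable payments, also makes honest reporting a dominant strategy. Three lines of research bear on this question: (i) electricity auctions, (ii) truthful approximation algorithms and (iii) lower bounds for truthful mechanisms.

For electricity auctions with nonconvexities, Hobbs et al. [9] studied Vickrey–Clarke–Groves (VCG) payments, which are truthful when the schedule is exactly optimal. Sioshansi et al. [18] and Eldridge et al. [6] examined how near-optimal commitments affect prices and the surplus of individual generators.

Truthful approximation is well understood when each participant has one private number. A monotone allocation then suffices [13], and Briest et al. [3] obtained monotone approximation schemes for knapsack problems. A generator in (1.2), however, has three private numbers.

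Lower bounds for several private numbers usually restrict the mechanism or use rich valuations. Nisan and Ronen [14] showed that truthful suboptimal mechanisms with VCG-type payments behave very badly on a class of cost minimization problems. Lavi et al. [12] extended Roberts' characterization [16] to auctions under an independence condition, which can be dropped for two bidders who share all the goods. Dobzinski and Nisan [4] proved hardness for scalable multi-unit auctions, using two bidders with complicated valuations. Papadimitriou et al. [15] and Dobzinski and Vondrák [5] treated submodular valuations over many items. In SPUC there is one commodity, and the problem is easy for any fixed number of generators. A lower bound must therefore control many generators at once.

We prove such a lower bound for deterministic truthful mechanisms with *economic dispatch*: the running generators may be selected by any rule, but they share the demand at minimum cost. Suppose that such a mechanism is optimal when all set-up costs are zero, and require no accuracy at all on other instances. We show that it must nevertheless solve an NP-hard class of instances exactly. Unless P=NP, no polynomial-time mechanism of this kind satisfies $A_E\le Kc_{\max}$, however large $K$ is. We assume nothing about the form of the payments, scalability or independence. We are not aware of an earlier hardness result for unit commitment that allows arbitrary payments.

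The main difficulty is that an idle generator may influence, through its report, which other generators run. If this kind of influence is excluded by assumption (non-bossiness), a shorter argument gives the same lower bound without economic dispatch. We also show that (1.3) can be attained truthfully, with economic dispatch, when only the set-up costs are private.

Section 2 defines the mechanisms and a family of test instances. Section 3 proves that truthfulness forces optimality on this family. Section 4 derives the lower bound and discusses its scope. Section 5 concludes.

## 2 Truthful Mechanisms and Economic Dispatch

The demand $d>0$ and the capacities are public, and (1.1) is assumed feasible. The *type* of generator $i$ is a rational vector $\theta_i=(\alpha_i,b_i,c_i)$ with $\alpha_i>0$ and $b_i,c_i\ge0$. We write its cost as $f(\cdot\,;\theta_i)$.

A deterministic *mechanism* assigns to each profile $\theta$ of reported types a feasible rational allocation $x(\theta)$ and real payments $p_i(\theta)$. The *utility* of a generator is its payment minus its true cost. The mechanism is *truthful* if, for all $i$, $\theta$ and $\theta_i'$,

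$$p_i(\theta)-f(x_i(\theta);\theta_i)\ \ge\ p_i(\theta_i',\theta_{-i})-f(x_i(\theta_i',\theta_{-i});\theta_i). \tag{2.1}$$

Generator $i$ is *on* if $x_i(\theta)>0$ and *off* otherwise. Let $S(\theta)$ be the set of generators that are on. We use three further properties.

- A mechanism is *convex-exact* if $x(\theta)$ is optimal whenever all $c_i=0$.
- It has *economic dispatch* if $x(\theta)$ minimizes the total variable cost among feasible allocations that vanish outside $S(\theta)$.
- It is *non-bossy* [17] if a change of one report that leaves the reporter's output unchanged leaves all outputs unchanged.

Fix the other reports, and let a generator receive $x$ for the report $(\alpha,b,c)$ and $x'$ for $(\alpha',b',c')$. Suppose that $c=c'=0$ or that both outputs are positive. Adding the two instances of (2.1) gives the weak monotonicity inequality [2]

$$\tfrac12(\alpha'-\alpha)(x^2-x'^2)+(b'-b)(x-x')\ge0. \tag{2.2}$$

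**Remark 1.** No payments make the algorithm of [7] truthful. Take $d=4$, one generator of type $(1,0,0)$ and capacity $7/2$, and a second of capacity $4$. If the second reports $(1,0,9/2)$, the dual price is $3$ and its output is $1$. If it reports $(1,1/2,2)$, the price is $5/2$ and its output is $3/2$. This violates (2.2).

The next lemma is the envelope argument behind the uniqueness of VCG payments [8, 10].

**Lemma 1.** *In a truthful mechanism, let one coefficient $t\in\{\alpha_i,b_i\}$ range over the rationals of a nondegenerate interval, with all other data fixed. Let $U(t)$ be the utility of generator $i$ and $w(t)$ the optimal value of (1.1). If the allocation is optimal for all but finitely many $t$, then $U+w$ is constant.*

**Proof:** Let $h(t)$ be $x_i^2/2$ if $t=\alpha_i$, and $x_i$ if $t=b_i$. Take nonexceptional values $t<t'$. By truthfulness and optimality, respectively, both $U(t)-U(t')$ and $w(t')-w(t)$ lie in $[(t'-t)h(t'),\,(t'-t)h(t)]$. Thus $U+w$ changes by at most $(t'-t)(h(t)-h(t'))$ in absolute value. Summing over partitions of vanishing mesh shows that the change is zero. Both functions are Lipschitz, which covers the exceptional values. □

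We now describe the test instances. The generators are $0,1,\dots,n$, with

$$d=1,\qquad u_0=1,\qquad u_1=\dots=u_n=\frac1{2n}. \tag{2.3}$$

Feasibility forces generator $0$ to be on. For $i\ge1$, fix *target types* $(\hat\alpha_i,0,\hat c_i)$ such that

$$\hat\alpha_i>30n,\qquad 0<\hat c_i\le 65/\hat\alpha_i,\qquad \text{all subset sums of } \hat c_1,\dots,\hat c_n \text{ are distinct}. \tag{2.4}$$

A profile is *admissible* if it satisfies two conditions.

- Generator $0$ has a type $(\alpha_0,b_0,0)$ with $0<\alpha_0<1$ and $10<b_0<13$.
- Each $i\ge1$ has either its target type or a type $(\alpha_i,b_i,0)$ with $\alpha_i\ge30n$ and $0\le b_i\le3$.

Let $C$ be the set of generators with target types, $Z=\{1,\dots,n\}\setminus C$, and $Z_0=Z\cup\{0\}$. For a set $S\ni0$ and $l\notin S$, define

$$A_S=\Big(\sum_{i\in S}\frac1{\alpha_i}\Big)^{-1},\qquad \mu_S=A_S\Big(1+\sum_{i\in S}\frac{b_i}{\alpha_i}\Big),\qquad G_l(S)=\frac{(\mu_S-b_l)^2}{2(A_S+\alpha_l)}. \tag{2.5}$$

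Put $x_i^S=(\mu_S-b_i)/\alpha_i$ for $i\in S$ and $x_i^S=0$ otherwise. Let $W_S$ be the total cost of $x^S$. These definitions and the next lemma also apply to real coefficients.

**Lemma 2.** *For an admissible profile and $S\ni0$:*

*(i) $10<\mu_S<14$, $A_S<1$, and $x^S$ is the unique economic dispatch with running set $S$.*

*(ii) $W_S-W_{S\cup\{l\}}=G_l(S)-c_l$ for $l\notin S$.*

*(iii) If $S\subsetneq T$, then $\mu_T<\mu_S$, and $0<G_l(T)<G_l(S)$ for $l\notin T$.*

*(iv) $\partial W_S/\partial\alpha_i=(x_i^S)^2/2$ and $\partial W_S/\partial b_i=x_i^S$.*

**Proof:** For $0\le z\le1/2$, the price $\lambda=\mu_S-A_Sz$ solves $\sum_{i\in S}(\lambda-b_i)/\alpha_i=1-z$. The left side is at most $13/30$ at $\lambda=b_0$ and at least $1$ at $\lambda=b_0+\alpha_0$. So this price lies in $(b_0,b_0+\alpha_0]$.

Taking $z=0$ gives $0<x_i^S\le u_i$ for $i\in S$, with equal marginal costs. Together with $A_S\le\alpha_0$, this proves (i). Part (iv) follows by differentiation, since the marginal costs are equal and the total output is fixed.

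Transferring output $z$ from $S$ to $l$ saves the variable cost

$$\int_0^z(\mu_S-A_St-b_l-\alpha_lt)\,dt.$$

Its maximum is $G_l(S)$, attained at $z=x_l^{S\cup\{l\}}\in(0,1/2)$. This proves (ii). Adding generators with $b_i\le3$ strictly lowers the price $\mu_S-A_St$ for every $t\in[0,1/2]$, which proves (iii). □

By Lemma 2, every optimal solution is $x^S$ for some $S\supseteq Z_0$. An admissible profile is *generic* if this set is unique, and we then denote it by $S^*$.

**Lemma 3.** *Let $i\in Z_0$, and vary $\alpha_i$ over its admissible range with all other data fixed. Only finitely many of the resulting profiles are not generic.*

**Proof:** Two distinct sets $S,T\supseteq Z_0$ differ only in generators with zero linear coefficient. The sign of $A_S-A_T$ does not depend on $\alpha_i$. If $A_S=A_T$, the two variable costs are equal, so $W_S\ne W_T$ by (2.4). Otherwise $\mu_S-\mu_T$ has a constant nonzero sign. By Lemma 2(iv), $W_S-W_T$ is then strictly monotone in $\alpha_i$ and vanishes at most once. □

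## 3 Truthfulness Forces Optimality

Fix a truthful, convex-exact mechanism with economic dispatch. We prove the following statement by induction on $k$:

$H(k)$: *the mechanism is optimal on every generic profile with $|C|\le k$.*

Convex-exactness gives $H(0)$. In Lemmas 4–7 we assume $H(k-1)$ and fix a set $C$ of size $k\ge1$. We first show that the generators in $C$ are committed correctly.

**Lemma 4.** *For a generic profile $\theta$, we have $S(\theta)\cap C=S^*\cap C$. If this set is nonempty, then $S(\theta)=S^*$.*

**Proof:** Fix $i\in C$ and the other reports. The report $\theta^\circ=(1,15,0)$ gives $i$ zero output, since otherwise shifting output to generator $0$ would reduce the variable cost. By (2.1), all reports with zero output receive the same payment $\pi$.

For $\alpha\ge30n$, let $x(\alpha)$, $U(\alpha)$ and $w(\alpha)$ be the output of $i$, its utility and the optimal value when its type is $(\alpha,0,0)$. By $H(k-1)$ and Lemmas 1 and 3, $U+w$ is constant. Applying (2.1) in both directions between this type and $\theta^\circ$ gives

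$$\pi\le U(\alpha)\le\pi+f(x(\alpha);\theta^\circ).$$

As $\alpha\to\infty$, we have $x(\alpha)\le14/\alpha\to0$, so $U(\alpha)\to\pi$. By Lemma 2(ii), $w(\alpha)$ is smaller than the optimal value $w_\infty$ without generator $i$ and tends to it. Therefore

$$U(\hat\alpha_i)=\pi+\tau,\qquad \tau=w_\infty-w(\hat\alpha_i)>0. \tag{3.1}$$

At $\theta$, the best set containing $i$ costs $w(\hat\alpha_i)+\hat c_i$. Genericity gives $\hat c_i\neq\tau$, and $i\in S^*$ exactly when $\hat c_i<\tau$. By (3.1), the best utility that the target type can obtain with positive output is $\pi+\tau-\hat c_i$, while zero output yields $\pi$. So $i$ is on exactly when $\hat c_i<\tau$. This proves the first assertion.

Suppose that $i$ is on, with output $x$. Its output and payment give the type $(\hat\alpha_i,0,0)$ utility $U(\hat\alpha_i)$. Thus $U(\alpha)\ge U(\hat\alpha_i)-(\alpha-\hat\alpha_i)x^2/2$, or equivalently

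$$w(\alpha)\le w(\hat\alpha_i)+(\alpha-\hat\alpha_i)x^2/2 .$$

Near $\hat\alpha_i$, the value $w(\alpha)$ is attained by $S^*$, so $w'(\hat\alpha_i)=(x_i^{S^*})^2/2$. It follows that $x=x_i^{S^*}$ and $\mu_{S(\theta)}=\mu_{S^*}$. Since $S(\theta)\subseteq S^*$, Lemma 2(iii) gives $S(\theta)=S^*$. □

It remains to exclude the possibility that all of $C$ is off and that a generator in $Z$ is wrongly left off as well. The next lemma shows that this can happen only at low prices.

**Lemma 5.** *Let $\theta$ be admissible.*

*(i) If $j\in Z$ is off, it stays off when it reports $(\beta,0,0)$ with $\beta\ge3\alpha_j$.*

*(ii) If $j\in Z$ is off, then $G_l(Z_0\setminus\{j\})\le\hat c_l$ for all $l\in C$.*

*(iii) Let $\theta$ be generic. If some $j\in Z$ is off, or if $G_l(Z_0)<\hat c_l$ for all $l\in C$, then all of $C$ is off.*

**Proof:** (i) A positive output would be $x'=\mu/\beta$ with $\mu>10$. Then (2.2) gives $(1-\alpha_j/\beta)\mu/2\le b_j\le3$. But the left side exceeds $10/3$.

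(ii) By (i) and Lemma 3, there are arbitrarily large $\beta$ for which the modified profile is generic and $j$ is off. The outcome is then not optimal, so Lemma 4 gives $S^*=Z_0$. Hence $G_l(Z_0)\le\hat c_l$ at the modified profile. Now let $\beta\to\infty$.

(iii) The first case follows from Lemma 4. In the second case, Lemma 2(ii) and (iii) show that $S^*$ contains no member of $C$, and Lemma 4 applies again. □

We will raise the price while keeping $j$ off, by changing the types of $0$ and $j$ in turn. Moving along the boundary between two outcomes is a familiar idea from proofs of Roberts' theorem [12, 16]. Here the progress comes from the strict concavity of the square root.

Fix $j\in Z$, a set $F$ with $0\in F\subseteq Z_0\setminus\{j\}$, and admissible real types for $F\setminus\{0\}$. A *state* $q=(\alpha_0,b_0,\beta,b)$ specifies the types $(\alpha_0,b_0,0)$ and $(\beta,b,0)$ of generators $0$ and $j$. For $0<\delta<1/2$, let

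$$\Omega_\delta=[\delta,1-\delta]\times[10+\delta,13-\delta].$$

**Lemma 6.** *Let $q^0=(\alpha_0,b_0,\beta_0,0)$ with $(\alpha_0,b_0)\in\Omega_\delta$ and $\beta_0\ge60n$. There is a finite sequence of states $q^0,\dots,q^N$, all with $(\alpha_0,b_0)$ in the interior of $\Omega_{\delta/2}$, $\beta>\beta_0/2$ and $0\le b<3$, such that:*

*(a) Each step changes the type of only one generator $i\in\{0,j\}$. If $\Delta\alpha$ and $\Delta b$ are the changes in its coefficients, $x=x_i^F(q^t)$ and $y=x_i^{F\cup\{j\}}(q^{t+1})$, then*

$$\tfrac12\Delta\alpha\,(x^2-y^2)+\Delta b\,(x-y)<0 .$$

*(b) $G_l(F\cup\{j\};q^{t+1})<G_l(F;q^t)$ for all $l\in C$ and $t<N$.*

*(c) $\mu_F(q^N)\ge12$.*

**Proof:** Use $A=A_F$ and $\mu=\mu_F$ as coordinates for generator $0$. By (2.5), this is a smooth change of coordinates, in which $\alpha_0$ depends only on $A$ and $b_0$ increases with $\mu$. Let $A_0$ and $\mu_0>10$ be the initial values. If $\mu_0\ge12$, take $N=0$. Otherwise define $r$ by

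$$\mu-b=r\sqrt{A+\beta},\qquad\text{so that}\qquad W_F-W_{F\cup\{j\}}=r^2/2. \tag{3.2}$$

Choose $A_1<A_0$ close to $A_0$ and $\beta_1<\beta_0$ close to $\beta_0$. A *round* consists of four legs, on each of which the indicated quantity moves linearly:

$$A:A_0\to A_1,\qquad \beta:\beta_0\to\beta_1,\qquad A:A_1\to A_0,\qquad \beta:\beta_1\to\beta_0 .$$

When $A$ moves, we keep $(\beta,b)$ fixed and obtain $\mu$ from (3.2). When $\beta$ moves, we keep $(A,\mu)$ fixed and obtain $b$ from (3.2). Thus only one generator changes its type on each leg.

First keep $r$ constant. A round restores $A$ and $\beta$, and it increases both $\mu$ and $b$ by

$$r\Big(\sqrt{A_0+\beta_1}-\sqrt{A_1+\beta_1}-\sqrt{A_0+\beta_0}+\sqrt{A_1+\beta_0}\Big)>0 .$$

After finitely many rounds, $\mu>12$. The coefficient $b$ is zero on the first leg, increases on the second, and is bounded away from zero afterwards. Also $\mu_0-\kappa\le\mu-b\le\mu_0$ throughout, where $\kappa\to0$ as $(A_1,\beta_1)\to(A_0,\beta_0)$.

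Now run the same rounds, but let $r$ decrease linearly by $\eta>0$ on every leg. For small $\eta$, we still have $r>0$, $b\ge0$ and $\mu-b\ge\mu_0-2\kappa$, and $\mu$ still passes $12$. Stop when $\mu$ first equals $12$. Up to that time,

$$\mu\ge\mu_0-2\kappa,\qquad b\le 2+2\kappa,\qquad b_0<\mu\le12 .$$

If $(A_1,\beta_1)$ was chosen close enough to $(A_0,\beta_0)$, the path therefore stays in the required ranges. Its end point satisfies (c).

Consider a leg on which generator $i$ moves. By (3.2) and Lemma 2(iv),

$$\tfrac12\dot\alpha_i\Big((x_i^F)^2-(x_i^{F\cup\{j\}})^2\Big)+\dot b_i\Big(x_i^F-x_i^{F\cup\{j\}}\Big)=r\dot r<0 .$$

By Lemma 2(iii), $G_l(F\cup\{j\})<G_l(F)$ at every point of the leg. The leg is compact and continuously differentiable, so both inequalities hold with a uniform margin. A sufficiently fine subdivision of each leg gives (a) and (b). □

Property (a) prevents a switch from the running set $F$ to $F\cup\{j\}$. The mechanism might, however, switch to some third set. We handle this by a second induction, in which the generators of $F$ are known to stay on and all the remaining members of $Z\setminus\{j\}$ are negligible.

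**Lemma 7.** *Let $0\le m\le|Z|$, $0<\delta<1/2$ and $R\ge30n$. There is $R'$ with the following property. Suppose that $\theta$ is generic, $(\alpha_0,b_0)\in\Omega_\delta$, and $E\subseteq Z$ has $m$ elements, with $\alpha_i\le R$ on $E$ and $\alpha_i\ge R'$ on $Z\setminus E$. Then all generators in $E$ are on.*

**Proof:** We use induction on $m$. The case $m=0$ is trivial. Let $R_1$ be the constant for $(m-1,\delta/2,R)$, and put $\beta_0=\max\{3R,2R_1\}$.

Suppose that no $R'$ works for $(m,\delta,R)$. Then there are counterexamples $\theta^\nu$, $\nu=1,2,\dots$, in which $\alpha_i\to\infty$ on $Z\setminus E$. After passing to a subsequence, we may assume that $E$ is fixed, that a fixed $j\in E$ is off, and that the types of $F=\{0\}\cup(E\setminus\{j\})$ converge. Apply Lemma 6 to these limiting types and $\beta_0$, obtaining $q^0,\dots,q^N$.

For large $\nu$, we construct generic rational profiles $\theta^{\nu,0},\dots,\theta^{\nu,N}$ using Lemma 3. To obtain $\theta^{\nu,0}$ from $\theta^\nu$, give $j$ a type $(\beta,0,0)$ with $\beta_0\le\beta\le\beta_0+1/\nu$. To obtain $\theta^{\nu,t+1}$ from $\theta^{\nu,t}$, change only the generator that moves in that step, giving it an admissible type within $1/\nu$ of its type in $q^{t+1}$.

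For large $\nu$, all these profiles have $(\alpha_0,b_0)\in\Omega_{\delta/2}$ and $\alpha_i\ge R_1$ on $Z\setminus F$. By the induction hypothesis, all of $F$ is on in each of them. Moreover, the members of $Z\setminus E$ have no effect on $A_S$ or $\mu_S$ in the limit, whether they belong to $S$ or not.

We claim that, for each $t$, generator $j$ is off at $\theta^{\nu,t}$ for all large $\nu$. For $t=0$ this is Lemma 5(i). Suppose that it holds for some $t$. Lemma 5(ii) gives, in the limit,

$$G_l(F;q^t)\le\hat c_l\qquad(l\in C). \tag{3.3}$$

Let $t<N$. By (3.3) and Lemma 6(b), we have $G_l(Z_0)<\hat c_l$ at $\theta^{\nu,t+1}$ for all $l\in C$ and large $\nu$. By Lemma 5(iii), all of $C$ is off at both $\theta^{\nu,t}$ and $\theta^{\nu,t+1}$.

Suppose that $j$ is on at $\theta^{\nu,t+1}$ for infinitely many $\nu$. Apart from members of $Z\setminus E$, the two running sets are then $F$ and $F\cup\{j\}$. The two outputs of the moving generator therefore converge to the numbers $x$ and $y$ of Lemma 6(a). Passing to the limit in (2.2) contradicts that inequality. This proves the claim.

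In particular, (3.3) holds for $t=N$. But $C\ne\emptyset$, and for $l\in C$, Lemma 6(c) and (2.4) give

$$G_l(F;q^N)\ge\frac{72}{1+\hat\alpha_l}>\frac{65}{\hat\alpha_l}\ge\hat c_l .$$

This contradiction completes the induction. □

**Theorem 1.** *For the data (2.3) and any target types satisfying (2.4), every deterministic, truthful, convex-exact mechanism with economic dispatch is optimal on all generic admissible profiles.*

**Proof:** Assume $H(k-1)$, and take a generic profile with $|C|=k$. Apply Lemma 7 with $E=Z$, a small $\delta$ and a large $R$. It shows that all of $Z$ is on. Lemma 4 gives $S(\theta)\cap C=S^*\cap C$. Hence $S(\theta)=S^*$, which proves $H(k)$. □

For non-bossy mechanisms, the generators can simply be replaced one at a time, as in the hybrid arguments of [12, 14].

**Theorem 2.** *For any demand and capacities, every deterministic, truthful, convex-exact, non-bossy mechanism is optimal on all profiles in which every $b_i>0$.*

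**Proof:** We use induction on the number of positive set-up costs. Take $i$ with $c_i>0$. Let $w$ be the optimal value after $c_i$ is set to zero, and let $w_\infty\le+\infty$ be the optimal value without $i$. The optimal value at $\theta$ is at least $\min\{w+c_i,w_\infty\}$.

Suppose that $w_\infty$ is finite. The mechanism is optimal for the reports $(\alpha_i,b,0)$ with $b\ge b_i$. For large $b$ it therefore gives $i$ zero output, with some payment $\pi$. By Lemma 1, the type $(\alpha_i,b_i,0)$ has utility $\pi+w_\infty-w$. Truthfulness now gives

$$i\text{ off at }\theta\ \Rightarrow\ w_\infty\le w+c_i,\qquad\quad i\text{ on at }\theta\ \Rightarrow\ w+c_i\le w_\infty. \tag{3.4}$$

If $w_\infty=+\infty$, then $i$ is always on and (3.4) is trivial.

If $i$ is off, non-bossiness shows that $x(\theta)$ is also the allocation for a large $b$. Its cost is $w_\infty$, which is optimal by (3.4).

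If $i$ has output $x>0$, consider the type $(\alpha_i+2\varepsilon,\,b_i-2\varepsilon x,\,0)$ for small rational $\varepsilon>0$. Its cost at output $z$ is that of $(\alpha_i,b_i,0)$ plus $\varepsilon((z-x)^2-x^2)$. This type strictly prefers the outcome at $\theta$ to every available outcome with a different output, so it also receives $x$. By non-bossiness and induction, $x(\theta)$ is optimal for the modified profile. Letting $\varepsilon\to0$ shows that its cost at $\theta$ is $w+c_i$, which is optimal by (3.4). □

## 4 Lower Bound and Its Scope

SPUC is known to be NP-hard; see [7], and [1] for a closely related model. We need hardness within the class of Theorem 1, so we give a direct reduction.

**Theorem 3.** *Consider a deterministic truthful mechanism for (1.1)–(1.2), with $\alpha_i,b_i,c_i$ private, that has economic dispatch or is non-bossy. Suppose that it is convex-exact. If its allocation is computable in polynomial time, then P=NP.*

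*In particular, unless P=NP, no polynomial-time deterministic truthful mechanism of either kind satisfies $A_E\le Kc_{\max}$, even if the finite factor $K$ depends arbitrarily on the instance.*

**Proof:** The second assertion follows from the first, because $A_E\le Kc_{\max}$ implies convex-exactness.

Take an instance of the NP-complete problem SUBSET SUM [11], with positive integers $v_1,\dots,v_n$ and target $0<V\le\sum_iv_i$. Put $L=100n\sum_iv_i$. Use the data (2.3) and

$$\alpha_0=\frac12,\quad b_0=\frac{21}2+\frac{11V}{2L},\quad c_0=0,\qquad \hat\alpha_i=\frac L{v_i},\quad \hat c_i=\frac{121v_i}{2L}+\frac{2^{i-n-1}}{L^2}.$$

The second terms of the $\hat c_i$ have distinct subset sums, all smaller than $1/L^2$. It follows that (2.4) holds. The profile in which every $i\ge1$ has its target type is admissible.

For $D\subseteq\{1,\dots,n\}$, write $v(D)=\sum_{i\in D}v_i$ and $\sigma=v(D)/L<1$. Lagrangian duality for the dispatch problem gives

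$$W_{D\cup\{0\}}=\max_\mu\Big\{\mu-(\mu-b_0)^2-\tfrac12\sigma\mu^2\Big\}+\sum_{i\in D}\hat c_i .$$

Expanding around $\mu=11$, we obtain

$$W_{D\cup\{0\}}=11-(11-b_0)^2+\frac{121\,(V-v(D))^2}{2L^2(2+\sigma)}+\frac1{L^2}\sum_{i\in D}2^{i-n-1}. \tag{4.1}$$

The term involving $V-v(D)$ exceeds $1/L^2$ unless $v(D)=V$. The last term is smaller than $1/L^2$ and differs for different sets. Hence, if the SUBSET SUM instance is solvable, the profile is generic and its optimal set satisfies $v(D)=V$.

By Theorem 1, a mechanism with economic dispatch returns that set. For a non-bossy mechanism, first add $1$ to every linear coefficient, which adds $1$ to the cost of every feasible solution, and apply Theorem 2. In both cases we decide SUBSET SUM by running the mechanism once and testing whether its running set $D\cup\{0\}$ satisfies $v(D)=V$. □

**Remark 2.** The proof does not require the payments to be computable, individually rational or budget balanced. Without the time restriction, the hypotheses can be met: the VCG mechanism is truthful, is optimal and has economic dispatch.

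**Remark 3.** We use the convention (1.2), under which [7] analyzes its algorithm, that a generator with zero output has zero cost. The convention matters. If the operator can force idle generators to incur their set-up costs, it can commit every generator and apply VCG to the variable costs. That rule is truthful and has error at most $\sum_ic_i$.

The lower bound also needs private variable costs. The next result combines the merit order of [7] with the standard threshold payments [13].

**Theorem 4.** *If all $\alpha_i$ and $b_i$ are public and only the $c_i$ are private, there is a deterministic truthful mechanism with economic dispatch, a polynomial-time allocation and $A_E\le c_{\max}$.*

**Proof:** Let $q_i$ be the variable cost of generator $i$, and define

$$\lambda_i=\inf_{0<x\le u_i}\frac{f_i(x)}x,\qquad X_i(\lambda)=\min\Big\{u_i,\ \frac{\max\{\lambda-b_i,0\}}{\alpha_i}\Big\}.$$

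Number the generators $1,\dots,n$ by increasing $\lambda_i$, breaking ties in a fixed order, and put $\lambda_{n+1}=+\infty$. Select the first $k$ generators, where $k$ is the least index with $\sum_{i\le k}X_i(\lambda_{k+1})\ge d$. Give them the outputs $X_i(\mu)$, where $\mu$ is the least price at which they supply $d$. This is an economic dispatch. Each comparison involves at most two square roots of rationals, so the rule runs in polynomial time.

For the error, let $\lambda=\max\{\lambda_k,\mu\}\in[\lambda_k,\lambda_{k+1}]$ and $f_i^*(\lambda)=\max_{0\le x\le u_i}(\lambda x-f_i(x))$. The dual value $P=\lambda d-\sum_if_i^*(\lambda)$ is at most the optimal cost. We have $f_i^*(\lambda)=0$ for $i>k$, and $f_i^*(\lambda)=\lambda X_i(\lambda)-q_i(X_i(\lambda))-c_i$ for $i\le k$.

Put $z=d-\sum_{i<k}X_i(\lambda)$. By the choice of $k$, it lies in $[0,X_k(\lambda)]$. Comparison with the dispatch $(X_1(\lambda),\dots,X_{k-1}(\lambda),z)$ shows that our cost is at most

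$$P+f_k^*(\lambda)+q_k(z)+c_k-\lambda z .$$

If $\lambda=\mu$, then $z=X_k(\lambda)$ and this equals $P$. If $\lambda=\lambda_k$, then $f_k^*(\lambda)=0$ and $q_k(z)\le\lambda z$. In both cases $A_E\le c_k$.

For truthfulness, let a generator $i$ that is on lower its report of $c_i$. It moves weakly earlier in the order, so the new selected set is contained in the old one. The new set contains $i$, since otherwise the old rule would also have stopped before $i$. The dispatch price does not fall, so $i$ stays on.

Thus $i$ is on below a threshold value of $c_i$ and off above it. When it is on, pay its variable cost plus this threshold, or only its variable cost if the threshold is infinite. Pay nothing when it is off. These payments are truthful. □

## 5 Conclusions

The error bound of [7] can be combined with truthful reporting when only the set-up costs are private. When the variable costs are private as well, no multiple of this bound can be attained in polynomial time by a deterministic truthful mechanism that has economic dispatch or is non-bossy, unless P=NP. The obstruction is that the bound vanishes on convex instances, and truthfulness carries this exactness over to NP-hard instances.

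Three questions remain open: (i) whether the lower bound holds for bossy mechanisms that dispatch inefficiently; (ii) whether randomized mechanisms that are truthful in expectation can avoid it; and (iii) what error is attainable when idle generators may be committed, as in Remark 3.

## Reference

[1] A. Agnetis, E. Grande and A. Pacifici, Demand allocation with latency cost functions, *Mathematical Programming*, **132** (2012), 277–294.

[2] S. Bikhchandani, S. Chatterji, R. Lavi, A. Mu'alem, N. Nisan and A. Sen, Weak monotonicity characterizes deterministic dominant-strategy implementation, *Econometrica*, **74** (2006), 1109–1132.

[3] P. Briest, P. Krysta and B. Vöcking, Approximation techniques for utilitarian mechanism design, *SIAM Journal on Computing*, **40** (2011), 1587–1622.

[4] S. Dobzinski and N. Nisan, Multi-unit auctions: beyond Roberts, *Journal of Economic Theory*, **156** (2015), 14–44.

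[5] S. Dobzinski and J. Vondrák, Impossibility results for truthful combinatorial auctions with submodular valuations, *Journal of the ACM*, **63** (2016), Article 5.

[6] B. Eldridge, R. O'Neill and B. F. Hobbs, Pricing in day-ahead electricity markets with near-optimal unit commitment, EPRG Working Paper 1840, University of Cambridge, 2018.

[7] R. Gao, S.-C. Fang, C. Lu and W. Xing, A polynomial-time algorithm with tight error bounds for single-period unit commitment problem, *Optimization Online*, 2019.

[8] J. Green and J.-J. Laffont, Characterization of satisfactory mechanisms for the revelation of preferences for public goods, *Econometrica*, **45** (1977), 427–438.

[9] B. F. Hobbs, M. H. Rothkopf, L. C. Hyde and R. P. O'Neill, Evaluation of a truthful revelation auction in the context of energy markets with nonconcave benefits, *Journal of Regulatory Economics*, **18** (2000), 5–32.

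[10] B. Holmström, Groves' scheme on restricted domains, *Econometrica*, **47** (1979), 1137–1144.

[11] R. M. Karp, Reducibility among combinatorial problems, in *Complexity of Computer Computations*, Plenum Press, 1972, 85–103.

[12] R. Lavi, A. Mu'alem and N. Nisan, Towards a characterization of truthful combinatorial auctions, *Proceedings of the 44th IEEE Symposium on Foundations of Computer Science*, 2003, 574–583.

[13] R. B. Myerson, Optimal auction design, *Mathematics of Operations Research*, **6** (1981), 58–73.

[14] N. Nisan and A. Ronen, Computationally feasible VCG mechanisms, *Journal of Artificial Intelligence Research*, **29** (2007), 19–47.

[15] C. Papadimitriou, M. Schapira and Y. Singer, On the hardness of being truthful, *Proceedings of the 49th IEEE Symposium on Foundations of Computer Science*, 2008, 250–259.

[16] K. Roberts, The characterization of implementable choice rules, in *Aggregation and Revelation of Preferences*, edited by J.-J. Laffont, North-Holland, 1979, 321–348.

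[17] M. A. Satterthwaite and H. Sonnenschein, Strategy-proof allocation mechanisms at differentiable points, *Review of Economic Studies*, **48** (1981), 587–597.

[18] R. Sioshansi, R. O'Neill and S. S. Oren, Economic consequences of alternative solution methods for centralized unit commitment in day-ahead electricity markets, *IEEE Transactions on Power Systems*, **23** (2008), 344–352.
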